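# How Wrong Can the Network Be? Minimax Rates for Network-Assisted Factor Models with False Links

Claude

*Autonomous unpublished manuscript*

A prior network can speed up the estimation of factor loadings when it is correct, and it can be ignored when it is useless. We ask how many false links it may contain before the gain disappears. Suppose each of $p$ variables, observed over $T$ periods, has about $s$ correct links, arranged in any pattern, and $d$ random false links. For evenly spread loadings on $r$ factors, we prove that a rate faster than that of principal components can be guaranteed if and only if $s\to\infty$ and $d=o(s^2T^{r/2})$. Almost all links may therefore be false. We determine the minimax risk, which shows that false links are harmless until $d$ is within a logarithmic factor of this limit. By contrast, the Laplacian penalty loses its gain at $d\asymp s/\sqrt T$. A polynomial-time pruning method attains the limit, and a polylogarithmic factor below it reproduces the smoother of an oracle who knows the correct network. Even a network that no test can reliably tell from pure noise can improve the rate by a power of $T$.

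**Keywords:** Factor model; False links; Minimax rate; Network structure; Penalty.

## 1 Introduction

Principal component analysis (PCA) estimates the loadings of a large approximate factor model with mean squared error of order $1/T$ [1], and adding variables does not help. Yu, He, Zhang and Zhu [18] showed that a network among the variables can. Following the network cohesion idea of [12], they introduced a Laplacian penalty and a Projection penalty on the loadings. Suitably tuned, these improve the rate when the network is correct and retain the PCA rate when it is misleading. Their simulations include both extremes, a network of groups and an Erdős–Rényi graph unrelated to the loadings. It is natural to superimpose the two and ask how much of the second the first can bear.

Imperfect networks have been studied in other models. Le and Li [11] treat regression when network noise perturbs the relevant eigenspace only slightly. The closest work is that of Laha, Liu and Austern [10], who denoise high-dimensional node covariates on a geometric graph contaminated by Erdős–Rényi links. They screen the links by the noisy covariates, so that most survivors are genuine, and prove consistency. In block models, side information is known to lower the threshold for community recovery [3, 9, 13]. These results rely on a low-rank or geometric structure of the network. To our knowledge, neither the tolerable number of false links nor the optimal error was known for factor loadings, or for denoising over a correct network of arbitrary shape.

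This paper makes four contributions. Firstly, we find the minimax risk of loading estimation with false links, and with it a necessary and sufficient condition for a rate improvement. Secondly, we give a polynomial-time method that works under the same condition. It succeeds even when almost all links that survive screening are still false. Thirdly, we show that the two penalties of [18] fail much earlier. Longer panels lower their tolerance to false links, although they raise the tolerance of the problem itself. Finally, we select the tuning parameters from the data while keeping the PCA rate for an arbitrary network.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $Y_i$ for row $i$ of a matrix $Y$. The Laplacian of a symmetric matrix $A$ is $\mathrm{diag}(A\mathbf 1)-A$. Positive constants $c,C$ depend only on $r$ and on the constant $M$ of Section 4.1, and may change between lines.

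Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the theory, Section 5 treats tuning, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model Setting

### 2.1 Preliminary

We observe the $T\times p$ matrix
$$X=FB^\top+E,$$
where $F$ is $T\times r$ and $B$ has rows $b_1,\dots,b_p\in\mathbb R^r$. Only the column space of $B$ is identified, so we use the loss
$$\ell(\hat B)=p^{-1}\min_{G\in\mathbb R^{r\times r}}\|B-\hat BG\|_F^2 .$$
Let $\hat U$ contain the leading $r$ left singular vectors of $X$, and put $Y=X^\top\hat U$. The PCA estimator is $\hat B_{pca}=Y/\sqrt T$. We work with $Y$ because its rows have errors of order one.

### 2.2 Factor model with false links

We also observe a symmetric adjacency matrix $A$ with
$$\mathbb P(A_{ij}=1)=q+\theta_{ij},\qquad q=d/p,\qquad i\ne j .$$
The term $q$ produces about $d$ false links per variable. The unknown matrix $\Theta=(\theta_{ij})$ is the correct network. It gives each variable about $s$ links, spread over at least $n$ potential partners whose loadings lie within distance $h$ of its own.

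For example, fully linked sectors of size $n+1$ have $\theta_{ij}=1-q$ inside each sector. Sparse groups and geometric graphs are also covered. No rank or spectral gap condition is placed on $\Theta$.

Let $\kappa$ bound the fraction of loading vectors in any ball of radius $T^{-1/2}$, which is the resolution of PCA. Evenly spread loadings have $\kappa\asymp T^{-r/2}$. Our results are governed by
$$\mu=\frac{s^2}{s+\kappa d}.$$
This is the Kesten–Stigum ratio of community detection (see [2]), computed among the variables that PCA cannot tell apart.

## 3 Estimation with false links

Both estimators replace $A_{ij}$ by $A_{ij}-q_0$, where $q_0$ approximates $q$. This centring, familiar from community detection, lets the false links cancel without being identified. Both also split the pairs $\{i,j\}$ into batches by independent uniform labels $\omega_{ij}$. Below, $R_0$, $C_0$ and $C_1$ are sufficiently large constants.

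### 3.1 Centred fusion penalty

The first estimator uses two batches.

1. For each $i$, let the pilot $\tilde y_i$ maximize
$$V_i(x)=2\sum_{j:\,\omega_{ij}=1}(A_{ij}-q_0)\,1\{\|Y_j-x\|\le R_0\}$$
over $x\in\mathbb Z^r$ with $\|x-Y_i\|\le\sqrt\mu+R_0$.
2. Flag each variable whose pilot is shared by more than $C_1\kappa p$ variables. Let $\mathcal K$ be the set of pairs of unflagged variables with $\omega_{ij}=2$ and $\|\tilde y_i-\tilde y_j\|\le4R_0$.
3. With $\alpha=(s+\kappa d)^{-1/2}$, let $\hat y$ minimize
$$\tfrac12\|y-Y\|_F^2+\alpha\sum_{\{i,j\}\in\mathcal K}(A_{ij}-q_0)\|y_i-y_j\|\quad\text{s.t.}\quad\max_i\|y_i-\tilde y_i\|\le2R_0 .\tag{3.1}$$

Set $\hat B_{fus}=\hat y/\sqrt T$. The penalty is a signed version of the network lasso [6].

### 3.2 Pruned Laplacian smoothing

The second estimator uses $k$ batches. Take
$$\rho^2=1-\frac1{16M},\qquad \frac1{8M}\le\eta s\le\frac1{4M},\qquad R^2=C_0k,\qquad \varepsilon_u=R\rho^u .$$
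Start from $y^0=Y$ and the set $\mathcal K_0$ of all pairs. For $u=1,\dots,k$, put
$$\mathcal K_u=\big\{\{i,j\}\in\mathcal K_{u-1}:\|y_i^{u-1}-y_j^{u-1}\|\le\varepsilon_{u-1}\big\},$$
$$y_i^u=y_i^{u-1}+\eta k\sum_{j:\,\omega_{ij}=u,\ \{i,j\}\in\mathcal K_u}(A_{ij}-q_0)(y_j^{u-1}-y_i^{u-1}).$$
Project each $y_i^k$ onto the ball of radius $R$ around $Y_i$, and divide by $\sqrt T$ to obtain $\hat B_{pru}$.

Each round is a gradient step on a centred Laplacian penalty. Averaging only over similar values goes back to adaptive weights smoothing [14] and bounded-confidence dynamics [7].

### 3.3 Comparison between the two estimators

The fusion estimator attains the minimax rate. However, (3.1) is not convex, and we make no claim about its computing time. The pruned estimator needs only $O(kp^2)$ operations after PCA. Its accuracy comes from a feedback: the noise from a surviving false link is at most the current radius, so each round permits a smaller radius and hence less noise in the next.

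## 4 Theoretical results

### 4.1 Assumptions

Fix $r$ and $M\ge8$.

**Assumption A.** We have $T_0\le T\le Mp$ for a large constant $T_0$. The matrix $F$ is fixed, and the eigenvalues of $F^\top F/T$ lie in $[1/M,M]$.

**Assumption B.** The entries of $B$ are bounded by $M$, and $\lambda_{\min}(B^\top B/p)\ge1/M$. No ball of radius $T^{-1/2}$ contains more than $\kappa p$ of the $b_j$, where $T^{-r/2}\le\kappa\le1$.

**Assumption C.** $E=P_1\mathcal EP_2$ for unknown fixed square matrices with $\|P_1\|,\|P_2\|\le M$. The entries of $\mathcal E$ are independent and satisfy $\mathbb Ee^{x\epsilon_{tj}}\le e^{Mx^2}$ for all real $x$.

**Assumption D.** The $A_{ij}$, $i<j$, are independent of each other and of $E$, and $q\le1/2$. The matrix $\Theta$ is symmetric with zero diagonal, and
$$0\le\theta_{ij}\le s/n,\qquad s\le\sum_j\theta_{ij}\le Ms,\qquad \theta_{ij}>0\ \Rightarrow\ \|b_i-b_j\|\le h .$$
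Here $n$ is an integer with $\log^2p\le n\le\kappa p$, and $0<s\le(1-q)n$.

Assumption C is the error structure of [18] with sub-Gaussian tails, so it allows both serial and cross-sectional dependence. Throughout this section $|q_0-q|\le p^{-2}$. We write $\mathcal R$ for the minimax value of $\mathbb E\,\ell$ over all models satisfying A–D with given $(p,T,\kappa,s,d,n,h)$.

### 4.2 Minimax rate

**Theorem 4.1.** *Under Assumptions A–D with $h=0$,*
$$\mathbb E\,\ell(\hat B_{fus})\le\frac CT\Big(\frac1n+e^{-c\mu}\Big).$$

**Theorem 4.2.** *If $n\le2^{-r-6}\kappa p$, then*
$$\mathcal R\ge\frac cT\Big(\frac1n+e^{-C\mu}+\min\{Th^2,1\}\Big).$$
*This holds even if $F$ is known and the errors are independent standard normal.*

For $h=0$ the bounds match up to the constants, including the one in the exponent. The term $1/(nT)$ is the error of pooling $n$ variables known to have equal loadings. False links enter only through $\mu$. They do not affect the rate when $\mu\ge C\log n$, and they remove the entire gain when $\mu$ is bounded.

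### 4.3 Oracle equivalence

Let $\mathcal L_*$ be the Laplacian of $\Theta$ and put $Q=I-\eta\mathcal L_*$. An oracle who knows $\Theta$ can compute the smoother $Q^k\hat B_{pca}$.

**Theorem 4.3.** *Suppose Assumptions A–D hold, and let $k\ge1$ satisfy*
$$kR^{r+2}\le\mu,\qquad k(n^{-1}+Th^2)\le\rho^{2k}.\tag{4.1}$$
*Put $e_k=k^{2+r/2}\rho^{2k}/\mu+k^3\rho^{3k}+k^2Th^2$. There is an event $\Omega$ of probability at least $1-Cp^{-3}$ such that*
$$\frac1p\mathbb E\big[\|\hat B_{pru}-Q^k\hat B_{pca}\|_F^21_\Omega\big]\le\frac{Ce_k}T,\qquad \mathbb E\,\ell(\hat B_{pru})\le\frac CT\Big(\frac1n+e_k\Big).$$

In the next two corollaries $p\to\infty$, and $k$ is the largest integer satisfying (4.1).

**Corollary 4.1.** *Suppose $n\le2^{-r-6}\kappa p$. Then $\mathcal R=o(1/T)$ if and only if*
$$Th^2\to0,\qquad s\to\infty,\qquad d=o(s^2/\kappa).$$
*In that case $\hat B_{pru}$ has risk $o(1/T)$.*

**Corollary 4.2.** *If $h=0$ and $\mu/(\log n)^{3+r/2}\to\infty$, then $\hat B_{pru}$ has risk $O(1/(nT))$, and*
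$$p^{-1}\|\hat B_{pru}-Q^k\hat B_{pca}\|_F^2=o_p\big(1/(nT)\big).$$

Screening by the PCA loadings leaves about $\kappa d$ false links per variable, so the survivors are mostly correct only when $d\ll s/\kappa$. The true limit is larger by a factor of $s$. For example, sectors hidden under a Bernoulli$(1/2)$ graph improve the rate once their size is much larger than $\sqrt{\kappa p}$.

### 4.4 Comparison with the Laplacian and Projection penalties

Let $\mathcal L$ be the Laplacian of $A$. The estimators of [18] shrink by $D^{-1}$, where $D$ is $D_1=I+\alpha\mathcal L$ or $D_2=I+\alpha U_1U_1^\top$. Here $\alpha\ge0$ is free and $U_1$ contains the leading $p-m$ eigenvectors of $\mathcal L$. The rate and the approximate mean squared error derived there are
$$\mathcal M(D)=p^{-1}\|(D^{-1}-I)B\|_F^2+(pT)^{-1}\mathrm{tr}(D^{-2}).$$

**Proposition 4.1.** *Suppose Assumptions A–D hold with $r\ge2$, $h=0$ and $d\ge C\log p$, and all row sums of $\Theta$ equal $s$. Then*
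$$\mathbb E\inf_\alpha\mathcal M(D_1)\ge c\min\{1/T,\ d^2/s^2\}.$$
*If also $d\ge s$, then*
$$\mathbb E\inf_{\alpha,m}\mathcal M(D_2)\ge c\min\{1/T,\ d/s^2\}.$$

By this criterion, even with oracle tuning, the Laplacian penalty gains nothing in rate once $d\gtrsim s/\sqrt T$. The same holds for the Projection penalty once $d\ge\max\{s,s^2/T\}$. For evenly spread loadings, the limit of the problem is $s^2T^{r/2}$.

The next result shows that inspecting the network alone cannot reveal whether it is useful.

**Corollary 4.3.** *For each fixed $T\ge T_0$ there is a sequence of models with random loadings and $p\to\infty$ such that the law of $A$ is mutually contiguous with that of an Erdős–Rényi graph, and yet*
$$\limsup_p\mathbb E\,\ell(\hat B_{fus})\le CT^{-1-c}.$$

## 5 Tuning parameters

Suppose the periods can be split into two halves that each satisfy Assumptions A–C and have mutually independent errors. Compute candidates $\hat B_1,\dots,\hat B_N$ from $A$ and the first half. Let $\Pi_a$ project onto the columns of $\hat B_a$, and let $Y'$ be the matrix $Y$ of the second half. Choose $\hat a$ to minimize $\|(I-\Pi_a)Y'\|_F$.

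**Proposition 5.1.** *For any network independent of the errors,*
$$\mathbb E\,\ell(\hat B_{\hat a})\le C\min_a\mathbb E\,\ell(\hat B_a)+\frac{C\log(N+1)}{pT}.$$

The proofs need $\eta,\alpha,\mu,\kappa$ only up to a factor of two, and $q$ only up to $p^{-2}$. A grid over these and $k$ has size polynomial in $p$. Hence the risk bounds above hold without knowledge of $(s,d,n,h,\kappa)$, at an added cost of $C\log p/(pT)$. Including PCA among the candidates guarantees the rate $1/T$ whether or not Assumption D holds.

## 6 Conclusions and discussions

The value of a network for estimating loadings depends on $s^2/(s+\kappa d)$ rather than on its proportion of correct links. Longer panels and more factors both make false links easier to tolerate.

Three limitations remain. Firstly, the lower bound is a worst case over correct networks, and special ones such as cliques may tolerate more noise. Secondly, false links are placed uniformly at random, and adversarial links are not covered. Thirdly, for $1\ll\mu\ll(\log n)^{3+r/2}$ we prove the minimax rate only for the nonconvex estimator. Whether a polynomial-time method attains it in that window is open.

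# Appendix

Section A proves the theorems, the corollaries and Proposition 5.1. Section B proves Proposition 4.1. We use the following standard tools.

- **Bernstein's and Freedman's inequalities** [16, 5]. Consider a sum of independent centred symmetric $p\times p$ matrices, each of norm at most $L$, whose variance has norm at most $V$. Its norm exceeds $t$ with probability at most $2p\exp\{-t^2/(2V+2Lt/3)\}$. With $p=1$, the same holds for martingales with predictable variance at most $V$.
- **The Sudakov–Fernique inequality** [17]. If centred Gaussian processes satisfy $\mathbb E(G_x-G_y)^2\le\mathbb E(G'_x-G'_y)^2$, then $\mathbb E\sup_x(G_x+\Psi_x)\le\mathbb E\sup_x(G'_x+\Psi_x)$ for any deterministic $\Psi$.
- **Assouad's lemma** [15]. If neighbouring laws in a family indexed by $\{0,1\}^N$ have Hellinger affinity at least $a$, then every estimator misses at least $Na^2/4$ bits in expectation under some member.

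## A Proofs of Main Theorems

**Lemma A.1.** *There is an event $\Omega_1$, determined by $X$ and of probability at least $1-2e^{-p}$, on which $Y=\beta+Z$ with $\beta=\sqrt TBH$ and all singular values of $H$ in $[c,C]$. For every fixed $0\preceq W\preceq I_p$,*
$$\mathbb E\big[1_{\Omega_1}\exp\{c\,\mathrm{tr}(Z^\top WZ)\}\big]\le e^{\mathrm{tr}W}.\tag{A.1}$$

*Proof.* Let $\Omega_1=\{\|E\|\le C\sqrt p\}$, which has the stated probability by [16, Theorem 4.4.5]. Put $H=F^\top\hat U/\sqrt T$ and $Z=E^\top\hat U$, and let $U$ be an orthonormal basis of the columns of $F$.

On $\Omega_1$ the $r$th singular value of $X$ is at least $c\sqrt{pT}$. Since $(I-UU^\top)X=(I-UU^\top)E$, we get $\|(I-UU^\top)\hat U\|\le C/\sqrt T$. This gives the claim on $H$, and also
$$\|W^{1/2}Z\|_F^2\le2\|W^{1/2}E^\top U\|_F^2+CT^{-1}\|W^{1/2}E^\top\|_F^2 .$$
The right side is a constant times a convex combination of terms $\|W^{1/2}E^\top a\|^2$ with fixed unit vectors $a$. As in [8], for an independent standard normal vector $g$ and small $c$,
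$$\mathbb Ee^{c\|W^{1/2}E^\top a\|^2}=\mathbb Ee^{\sqrt{2c}\,g^\top W^{1/2}E^\top a}\le\mathbb Ee^{Cc\,g^\top Wg}\le e^{\mathrm{tr}W}.$$
Jensen's inequality finishes the proof. ∎

Taking $W$ of rank one shows that $\|Z^\top w\|$ is sub-Gaussian with scale $C\|w\|$ on $\Omega_1$. Hence $\mathbb E\|VZ\|_F^21_{\Omega_1}\le C\|V\|_F^2$ for fixed $V$.

On $\Omega_1$ we also have $\ell(y/\sqrt T)\le C\|y-\beta\|_F^2/(pT)$. Since $\ell\le rM^2$ always, events of probability $O(p^{-3})$ do not affect our risk bounds.

Put $\tau_{ij}=\sqrt T\|b_i-b_j\|$, so that $\|\beta_i-\beta_j\|\asymp\tau_{ij}$ on $\Omega_1$. Covering by unit balls gives, for $t\ge1$,
$$\#\{j:\tau_{ij}\le t\}\le(3t)^r\kappa p,\qquad\sum_{j:\,\tau_{ij}\ge t}e^{-c\tau_{ij}^2}\le C\kappa p\,e^{-ct^2/2}.\tag{A.2}$$

**Lemma A.2.** *Suppose there are $k\le C\log n$ batches. Let $\Theta_u=(k\theta_{ij}1\{\omega_{ij}=u\})$ have Laplacian $\mathcal L_u$. On an event $\Omega_2$, determined by the labels and of probability at least $1-p^{-3}$,*
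$$\max_u\|\mathcal L_u-\mathcal L_*\|\le Cs\sqrt{k\log p/n},$$
*and all row sums of each $\Theta_u$ lie in $[s/2,2Ms]$.*

*Proof.* Apply the matrix Bernstein inequality with $L=2ks/n$ and $V=2k(s/n)\|\mathcal L_*\|\le4Mks^2/n$. The quantity $k\log p/n\le C\log n/\sqrt n$ is small. The row sums of $\Theta_u$ are the diagonal entries of $\mathcal L_u$. ∎

**Lemma A.3.** *On $\Omega_1$, except with probability $Cp^{-3}$:*

*(a) $\sum_j\theta_{ij}\|Z_j\|^2\le Cs$ for all $i$;*

*(b) every unit ball contains at most $C\kappa p$ of the $Y_j$.*

*Proof.* For (a), use (A.1) with $W=\mathrm{diag}_j(n\theta_{ij}/s)$, whose trace is at most $Mn$. Each $i$ fails with probability at most $e^{-n}$.

For (b), let $\beta_i$ be the row of $\beta$ nearest to the centre of the ball. If $Y_j$ lies in the ball and $\tau_{ij}$ exceeds a large constant $t$, then $\|Z_j\|\ge\|\beta_i-\beta_j\|/2-1\ge c\tau_{ij}$. Let $m=\lceil\kappa p\rceil$, and apply (A.1) to coordinate projections of rank $m$. For a given $i$, the probability that $m$ indices satisfy both $\tau_{ij}\ge t$ and $\|Z_j\|\ge c\tau_{ij}$ is at most
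$$\frac1{m!}\Big(e\sum_{j:\,\tau_{ij}\ge t}e^{-c\tau_{ij}^2}\Big)^m\le e^{-m},$$
by (A.2). At most $C\kappa p$ indices have $\tau_{ij}<t$.

Since $m\ge n\ge\log^2p$, a union bound over $i$ proves both claims. ∎

### Proof of Theorem 4.1

We always have $\|\hat y_i-Y_i\|\le\sqrt\mu+3R_0$, so we may assume that $\mu$ exceeds a large constant. All expectations are restricted to the events of Lemmas A.1–A.3, which depend only on $X$ and the labels. Since $h=0$, $\theta_{ij}>0$ implies $\beta_i=\beta_j$.

*Step 1: the pilots.* By Lemma A.3(a), for large $R_0$ the indices with $\|Z_j\|>R_0/2$ carry weight at most $s/8$ in each row of $\Theta_1$. Condition on $X$ and the labels. Up to an error $2/p$, the mean of $V_i(x)$ is at least $3s/8$ if $\|x-\beta_i\|\le R_0/2$, and at most $s/8$ if $\|x-\beta_i\|>2R_0$. Its variance is at most $C(s+\kappa d)$ by Lemma A.3(b).

The search region has at most $C\mu^{r/2}$ points. It contains a point within $R_0/2$ of $\beta_i$ whenever $\|Z_i\|\le\sqrt\mu$. Let $\mathcal B=\{i:\|\tilde y_i-\beta_i\|>2R_0\}$. Bernstein's inequality gives $\mathbb P(i\in\mathcal B)\le Ce^{-c\mu}$. As $\|\tilde y_i-\beta_i\|\le\sqrt\mu+R_0+\|Z_i\|$, the quantity
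$$\zeta=\sum_{i\in\mathcal B}\big(\mu+\|\tilde y_i-\beta_i\|^2\big)\quad\text{satisfies}\quad\mathbb E\zeta\le Cpe^{-c\mu}.$$

For large $C_1$, at most $C_1\kappa p/2$ variables outside $\mathcal B$ can share a pilot. Hence at most $2|\mathcal B|$ variables are flagged.

*Step 2: the basic inequality.* Let $\beta_i^*=\tilde y_i$ for $i\in\mathcal B$, and $\beta_i^*=\beta_i$ otherwise. Then $\beta^*$ is feasible in (3.1), and $\hat\delta=\hat y-\beta^*$ lies in $\mathcal D=\{\delta:\max_i\|\delta_i\|\le4R_0\}$. On $\mathcal D$ define
$$\phi_{ij}(\delta)=\|\beta_i^*-\beta_j^*+\delta_i-\delta_j\|-\|\beta_i^*-\beta_j^*\|,\qquad|\phi_{ij}|\le8R_0 .$$

Consider a second-batch pair with $\theta_{ij}>0$ whose ends are unflagged and outside $\mathcal B$. It belongs to $\mathcal K$ and has $\phi_{ij}=\|\delta_i-\delta_j\|$. Let $P$ be $\Theta_2$ with its rows normalized to sum to one. The triangle inequality and $\alpha s=\sqrt\mu$ give
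$$\alpha\sum_{\mathcal K}\theta_{ij}\phi_{ij}(\delta)\ge\frac{\sqrt\mu}8\sum_i\|\delta_i-(P\delta)_i\|-C\sqrt\mu\,|\mathcal B| .$$

Replacing $q_0$ by $q$ changes $\alpha\sum_{\mathcal K}(A_{ij}-q_0)\phi_{ij}$ by at most $C$. Comparing (3.1) at $\hat y$ and $\beta^*$ therefore yields
$$\tfrac14\|\hat\delta\|_F^2\le\sup_{\delta\in\mathcal D}\Big\{\alpha\sum_{\mathcal K}(\mathbb EA_{ij}-A_{ij})\phi_{ij}(\delta)+\Psi(\delta)\Big\}+C(1+\zeta),\tag{A.3}$$
where
$$\Psi(\delta)=\langle Z,\delta\rangle-\frac{\sqrt\mu}8\sum_i\|\delta_i-(P\delta)_i\|-\tfrac14\|\delta\|_F^2 .$$

*Step 3: Gaussian comparison.* Condition also on the first batch, and let $A'$ be an independent copy of $A$. By symmetrization and Jensen's inequality, the expected supremum does not decrease when $\mathbb EA_{ij}-A_{ij}$ is replaced by $\sqrt{\pi/2}\,|A_{ij}-A'_{ij}|g_{ij}$, with independent standard normal $g_{ij}$.

Put $v=s+\kappa d\ge\mu$. Each variable lies in at most $C\kappa p$ pairs of $\mathcal K$, so the graph $|A-A'|$ on $\mathcal K$ has expected degrees at most $Cv$. Delete the links at vertices whose degree exceeds a larger constant times $v$. By Chernoff's bound, this costs at most $C\alpha pve^{-cv}\le Cpe^{-c\mu}$ in expectation.

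The remaining Gaussian process has increment variance at most $C\alpha^2v\|\delta-\delta'\|_F^2=C\|\delta-\delta'\|_F^2$. By the Sudakov–Fernique inequality we may replace it by $C\langle G,\delta\rangle$, where $G$ is a standard normal $p\times r$ matrix.

*Step 4: truncation.* We absorb the bounded part of the noise into the $\ell_1$ term, in the spirit of [4]. Let $\xi=Z+CG$, and let $\xi'$ keep only the rows of $\xi$ with norm above $\sqrt\mu/8$. Then
$$\langle\xi-\xi',(I-P)\delta\rangle\le\frac{\sqrt\mu}8\sum_i\|\delta_i-(P\delta)_i\|.$$
So the supremum is at most
$$\sup_\delta\Big\{\langle P^\top\xi+(I-P^\top)\xi',\delta\rangle-\tfrac14\|\delta\|_F^2\Big\}=\|P^\top\xi+(I-P^\top)\xi'\|_F^2 .$$

The matrix $P$ depends only on the labels. Its entries are at most $4/n$ and its column sums at most $4M$, so $\|P\|_F^2\le4p/n$ and $\|P\|\le C$. By Lemma A.1, the last display has mean at most $Cp(n^{-1}+e^{-c\mu})$. Combining this with (A.3) and $\|\beta^*-\beta\|_F^2\le\zeta$ proves the theorem. ∎

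### Proof of Theorem 4.2

*The family.* Take $F^\top F=TI$ and standard normal errors. Let $g=\lceil(2/\kappa)^{1/r}\rceil$, and place $K=g^r$ sites on the regular grid in $[-4,4]^r$ with $g$ points per side. Then $2/\kappa\le K\le2^{r+1}/\kappa$. The spacing is at least $4T^{-1/2}$, and the second moment matrix of the sites is at least $5I$.

Assign to each site a block of $m$ or $m+1$ variables, where $m=\lfloor p/K\rfloor\ge31n$. Let $b_j$ be its site plus $\chi_jt(1,0,\dots,0)$, with $\chi_j\in\{0,1\}$ and $t\le T^{-1/2}$.

In each construction below, the bits of at least a quarter of each block are frozen and those of at least a third are free. The frozen rows $B_0$ satisfy $B_0^\top B_0\succeq pI/8$. A ball of radius $T^{-1/2}$ meets at most one block, so Assumption B holds.

*Reduction to Frobenius loss.* Given $\hat B$, let $\hat B_0$ be its frozen rows. Let $G^*$ attain $\ell=\ell(\hat B)$, and let $\hat G$ minimize $\|B_0-\hat B_0G\|_F$.

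Suppose $\ell\le1/32$. Then $\hat B_0G^*$ has smallest singular value at least $c\sqrt p$, while $\|\hat BG^*\|\le C\sqrt p$. Thus $G^*$ is invertible and $\|\hat Bx\|\le C\|\hat B_0x\|$ for all $x$. Since $\|\hat B_0(\hat G-G^*)\|_F\le2\sqrt{p\ell}$, we get $\|\hat B\hat G-B\|_F^2\le Cp\ell$.

The member $\tilde B$ of the family nearest to $\hat B\hat G$ therefore has $\|\tilde B-B\|_F^2\le Cp\ell$. This also holds trivially when $\ell>1/32$. Assouad's lemma now gives $\mathcal R\ge ct^2a^2$, where $a$ is the least affinity between neighbouring members.

*The term $1/n$.* Cut each block into cells of sizes between $n+1$ and $2n+1$, and put $\theta_{ij}=s/n$ within cells. Give each cell one common bit, and freeze cells covering between a quarter and a half of the block. Take $t=(nT)^{-1/2}$. The law of $A$ does not depend on the bits, and $a\ge e^{-3/8}$.

*The term in $h$.* Use the same network, give each unfrozen variable its own bit, and take $t=\min\{h,T^{-1/2}\}$. Then $a\ge e^{-1/8}$.

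*The term $e^{-C\mu}$.* Take $t=T^{-1/2}$. In each block freeze $\lceil m/4\rceil$ bits at zero and as many at one. Put $\theta_{ij}=\theta=5s/m\le1/4$ when $i$ and $j$ share both block and bit, and zero otherwise. The row sums lie in $[s,5s]$, so Assumption D holds.

Flipping one bit switches at most $m$ link probabilities between $q$ and $q+\theta$. Each switch has affinity at least $1-\frac32\theta^2/(q+\theta)$. Hence
$$a\ge\exp\Big\{-\frac18-\frac{3m\theta^2}{q+\theta}\Big\}=\exp\Big\{-\frac18-\frac{75s^2}{qm+5s}\Big\}\ge ce^{-C\mu}.$$

The largest of the three bounds is at least their average. ∎

### Proof of Theorem 4.3

Condition (4.1) implies $k\le C\log n$. Restrict all expectations to $\Omega=\Omega_1\cap\Omega_2$. Put $\nu=kR^r/\mu$, so that $k/s\le\nu\le R^{-2}$. The constants in Steps 1–4 do not depend on $C_0$.

*Step 1: the mean dynamics.* Write $Q_u=I-\eta\mathcal L_u=\Gamma_u+O_u$, where $O_u=\eta\Theta_u$. Each $Q_u$ is symmetric and stochastic, and the diagonal matrix $\Gamma_u$ has entries in $[1/2,\rho^2]$. The product $\Phi_{u,w}=Q_u\cdots Q_{w+1}$, with $\Phi_{u,u}=I$, satisfies
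$$\Phi_{u,w}=\Gamma_u\cdots\Gamma_{w+1}+\sum_{t=w+1}^u\Phi_{u,t}O_t\Gamma_{t-1}\cdots\Gamma_{w+1}.$$
The sum has row sums at most one, and nonnegative entries at most $\eta ks/\{n(1-\rho^2)\}\le4k/n$. Therefore
$$\|(\Phi_{u,w})_i\|\le\rho^{2(u-w)}+2\sqrt{k/n}\le\rho^{2(u-w)}+2\rho^k.\tag{A.4}$$
In the same way, $\|(Q^u)_i\|\le\rho^{2u}+2/\sqrt n$.

*Step 2: crowded variables.* If $\{i,j\}\in\mathcal K_1$ and $\tau_{ij}\ge CR$, then $\|Z_i-Z_j\|\ge c\tau_{ij}$. By (A.1), (A.2) and Markov's inequality, $i$ lies in at most $C_2R^r\kappa p$ pairs of $\mathcal K_1$, except with probability $Ce^{-cR^2}$.

Call $i$ *crowded* if some batch contains more than $2C_2R^r\kappa p/k$ of its pairs in $\mathcal K_1$. We have $\kappa p\ge n\ge s\ge\mu\ge kR^2$. So Chernoff's bound shows that $i$ is crowded with probability at most $Cke^{-cR^2}$.

*Step 3: a linear comparison process.* Let $\Delta_{ij}^u=(y_j^{u-1}-y_i^{u-1})1\{\{i,j\}\in\mathcal K_u\}$, which has norm at most $\varepsilon_{u-1}$. The update reads
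$$y_i^u=y_i^{u-1}+\sum_j(O_u)_{ij}\Delta_{ij}^u+\xi_i^u,\qquad\xi_i^u=\eta k\sum_{j:\,\omega_{ij}=u}(A_{ij}-\theta_{ij}-q_0)\Delta_{ij}^u .$$
Let $\tilde\xi^u$ be $\xi^u$ with the crowded rows set to zero. Define $z^0=Y$ and $z^u=Q_uz^{u-1}+\tilde\xi^u$. Then
$$z^u-\beta=(\Phi_{u,0}-I)\beta+\Phi_{u,0}Z+\sum_{w\le u}\Phi_{u,w}\tilde\xi^w.\tag{A.5}$$

We bound row $i$ of each term. The first has norm at most $Ck\sqrt Th\le C\varepsilon_k/\sqrt{C_0}$, because each $Q_u$ averages only along correct links. The second is sub-Gaussian with scale $C\varepsilon_u/R$, by (A.4).

In the third term, replacing $q_0$ by $q$ changes each row by at most $C\nu R/p\le C\nu\varepsilon_k$. Make this replacement, condition on $X$ and the labels, and reveal the links one at a time, batch by batch. Since $\Delta^w$ depends only on earlier batches, row $i$ is a martingale. By (A.4), its increments from batch $w$ are at most
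$$\eta k\varepsilon_{w-1}\|(\Phi_{u,w})_i\|\le C\nu\varepsilon_u .$$
At an uncrowded variable, the variances of the links of $\mathcal K_1$ in one batch sum to at most $CR^r(s+\kappa d)/k$. So the predictable variance is at most
$$C\nu\sum_{w\le u}\varepsilon_{w-1}^2\|(\Phi_{u,w})_i\|^2\le C\nu\varepsilon_u^2.\tag{A.6}$$

Let $L_i=\max_{0\le u\le k}\|z_i^u-\beta_i\|/\varepsilon_u$. For large $C_0$, Freedman's inequality in each coordinate gives $\mathbb P(L_i>t/8)\le Cke^{-cR^2t}$ for $t\ge1$. Let $J_i$ indicate that $i$ is crowded or $L_i>1/8$. With Step 2,
$$\mathbb E\,J_i(1+L_i)^2\le Cke^{-cR^2}.\tag{A.7}$$

*Step 4: the effect of pruning.* Put
$$a_i^u=\min\Big\{1,\ \max_{w\le u}\|y_i^w-z_i^w\|/\varepsilon_w\Big\},$$
so that $a_i^0=0$. If $J_i=0$, then
$$y_i^u-z_i^u=y_i^{u-1}-z_i^{u-1}+\sum_j(O_u)_{ij}\big[\Delta_{ij}^u-(z_j^{u-1}-z_i^{u-1})\big].$$
Only pairs with $\|\beta_i-\beta_j\|\le C\sqrt Th\le\varepsilon_k/4$ contribute. We bound the bracket in three cases.

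- Suppose $J_j=0$ and $a_i^{u-1}+a_j^{u-1}\le1/2$. Since $\|z_i^w-z_j^w\|\le\varepsilon_w/2$ for all $w$, the pair belongs to $\mathcal K_u$. The bracket has norm at most $\varepsilon_{u-1}(a_i^{u-1}+a_j^{u-1})$.
- Suppose $J_j=0$ and that sum exceeds $1/2$. The norm is at most $\frac32\varepsilon_{u-1}\le3\varepsilon_{u-1}(a_i^{u-1}+a_j^{u-1})$.
- Suppose $J_j=1$. The norm is at most $\varepsilon_{u-1}(2+L_j)$.

The row and column sums of $O_u$ are at most $1/2$, and $4/\rho\le5$. Using $a_i^u\le1$ when $J_i=1$, we obtain
$$\sum_ia_i^u\le5\sum_ia_i^{u-1}+3\sum_iJ_i(1+L_i).$$
By (A.7), $p^{-1}\mathbb E\sum_ia_i^k\le Ck5^ke^{-cC_0k}$.

Let $\hat y=\sqrt T\hat B_{pru}$. If $J_i=0$, then $z_i^k$ lies in the ball onto which $y_i^k$ is projected, so $\|\hat y_i-z_i^k\|\le2Ra_i^k$. If $J_i=1$, then $\|\hat y_i-z_i^k\|\le R(1+2L_i)$. For large $C_0$ it follows that
$$p^{-1}\mathbb E\|\hat y-z^k\|_F^2\le C\rho^{3k}.$$

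*Step 5: conclusion.* By (A.5) and (A.6),
$$p^{-1}\mathbb E\|z^k-\Phi_{k,0}Y\|_F^2\le C\nu\varepsilon_k^2\le Ck^{2+r/2}\rho^{2k}/\mu .$$

Next write $\Phi_{k,0}-Q^k=\sum_u\Phi_{k,u}(Q_u-Q)Q^{u-1}$. In each term, one outer factor is a product of at least $(k-1)/2$ matrices, so its Frobenius norm is at most $C\sqrt p\rho^k$ by Step 1. The other has spectral norm at most one. Lemma A.2 and $\log p/n\le n^{-1/2}\le\rho^k$ then give
$$p^{-1}\mathbb E\|(\Phi_{k,0}-Q^k)Z\|_F^2\le Ck^3\rho^{3k}.$$

The rows of $(\Phi_{k,0}-Q^k)\beta$ have norm at most $Ck\sqrt Th$. This proves the first bound of the theorem. The second follows from
$$p^{-1}\mathbb E\|Q^kY-\beta\|_F^2\le C(k^2Th^2+\rho^{4k}+1/n).\qquad∎$$

### Proofs of Corollaries 4.1–4.3

*Corollary 4.1.* Since $1/\mu=1/s+\kappa d/s^2$, the conditions say that $Th^2\to0$ and $\mu\to\infty$. They are necessary by Theorem 4.2. If they hold, then $k\to\infty$, and (4.1) gives $e_k\le Ck\rho^{2k}\to0$. ∎

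*Corollary 4.2.* As $k\le C\log n$, the first condition in (4.1) eventually holds at $k+1$. So the second fails at $k+1$, which gives $\rho^{2k}\le Ck/n$. Hence
$$ne_k\le C\big\{(\log n)^{3+r/2}/\mu+(\log n)^{9/2}/\sqrt n\big\}\to0 .\qquad∎$$

*Corollary 4.3.* Take $\kappa=T^{-r/2}$ and the $K$ sites from the proof of Theorem 4.2. Draw the $b_j$ independently and uniformly from these sites. Put $s=\log K$, $d=4sK$ and $n=\lceil\log^2p\rceil$, and let $\theta_{ij}=(2sK/p)1\{b_i=b_j\}$ for $i\ne j$.

Assumptions B and D hold with probability tending to one, and $\mu=s/(1+4\kappa K)\ge c\log T$. Theorem 4.1 gives the risk bound.

The network is a symmetric $K$-group block model with mean degree $\bar d=d+2s$ and second eigenvalue $\lambda=2s/\bar d$. By [2, Theorem 1], such a model is mutually contiguous with $G(p,\bar d/p)$ whenever $\bar d\lambda^2<2\log(K-1)/(K-1)$. Here $\bar d\lambda^2\le\log K/K$, so the condition holds. ∎

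### Proof of Proposition 5.1

Condition on the candidates. Write $Y'=\sqrt TBH'+Z'$ as in Lemma A.1, and put $V_a=(I-\Pi_a)B$, so that $\|V_a\|_F^2=p\,\ell(\hat B_a)$. Then
$$\|(I-\Pi_a)Y'\|_F^2-\|Z'\|_F^2=T\|V_aH'\|_F^2+2\sqrt T\langle V_aH',Z'\rangle-\|\Pi_aZ'\|_F^2 .$$
With $0/0=0$, let
$$S=\max_a\big\{\|V_a^\top Z'\|_F^2/\|V_a\|_F^2+\|\Pi_aZ'\|_F^2\big\}.$$
On the event of Lemma A.1, the right side of the first display lies between $cT\|V_a\|_F^2-CS$ and $CT\|V_a\|_F^2+CS$. On the same event, (A.1) and a union bound give $\mathbb ES\le C\log(N+1)$. Comparing $\hat a$ with any fixed $a$ proves the claim. ∎

## B Proof of Proposition 4.1

Since $r\ge2$, there is a unit vector $w$ such that $b=Bw$ is orthogonal to $\mathbf 1$. In this section $b_i$ denotes an entry of $b$. These entries are bounded, $\|b\|^2\asymp p$, and $\Theta b=sb$. The first term of $\mathcal M(D)$ is at least $p^{-1}\|(D^{-1}-I)b\|^2$.

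*Laplacian penalty.* The sum $b^\top\mathcal Lb=\sum_{i<j}A_{ij}(b_i-b_j)^2$ has mean $d\|b\|^2$ and variance $O(pd)$. With Chernoff's bound on the degrees, this shows that with probability at least $1/2$,
$$\|\mathcal Lb\|\ge d\|b\|/2,\qquad\|\mathcal L\|\le C(s+d).$$
On this event put $x=\alpha\|\mathcal L\|$ and $a=cd^2/(s+d)^2$. Then
$$\mathcal M(D_1)\ge\frac{ax^2+1/T}{(1+x)^2}\ge\tfrac12\min\{a,1/T\}.$$

*Projection penalty.* Put
$$W=\mathcal L-\mathbb E\mathcal L,\qquad N=\mathcal L-(d+s)I=W-\Theta-q\mathbf 1\mathbf 1^\top,\qquad v=Wb=(N+s)b .$$
We show that part of $b$ lies above the level $-\sqrt d$ in the spectrum of $N$, while many eigenvalues lie below that level.

Write $W=\sum_eW_ew_ew_e^\top$, where $W_e$ is the centred link indicator of the pair $e$ and $w_e$ is its signed incidence vector. Note that $v\perp\mathbf 1$, and that $w_e^\top b\ne0$ forces $\theta_e=0$. By independence,
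$$\mathbb E\|v\|^2=2(1-q)d\|b\|^2,\qquad\mathbb Ev^\top\Theta v=0,\qquad\mathbb Ev^\top Wv=4\sum_e(w_e^\top b)^2\,\mathbb EW_e^3\ge0 .$$
Also $\mathbb E\|\Theta v\|^2\le Cpds$, because $\|\Theta w_e\|^2\le2s$. Expanding $W^2b$ over pairs of links and using $\|\mathbb EW^2\|\le Cd$ gives $\mathbb E\|Wv\|^2\le Cpd^2$.

So the expected spectral measure of $N$ at $v$, once normalized, has nonnegative mean and second moment at most $Cd$. By Cantelli's and Chebyshev's inequalities, it gives mass at least $c$ to an interval $(-\sqrt d,C\sqrt d]$.

Since $\mathbb E\|v\|^4\le Cp^2d^2$, the Paley–Zygmund inequality applies. With probability at least some $c_1>0$, the spectral measure at $v$ gives this interval mass at least $cpd$. As $v=(N+s)b$, the projection of $b$ on the eigenvectors with eigenvalue above $-\sqrt d$ then has squared norm at least $cpd/(s^2+d)$.

We now count eigenvalues. By Assumption B and $r\ge2$, each loading vector differs from at least $cp$ others, so each degree has variance of order $d$. The Berry–Esseen theorem gives $\mathbb P(N_{ii}\le-2\sqrt d)\ge c$. Two degrees share only one link, so these events have covariances $O(1/d)$. Hence at least $cp$ of them occur with probability at least $1-c_1/4$. In that case, convexity gives
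$$\sum_j\big(-\lambda_j(N)-\sqrt d\big)_+\ge\sum_i\big(-N_{ii}-\sqrt d\big)_+\ge cp\sqrt d .$$
By Markov's inequality, $\mathrm{tr}N^2\le Cpd$ with probability at least $1-c_1/4$. The Cauchy–Schwarz inequality then shows that at least $cp$ eigenvalues of $N$ lie below $-\sqrt d$.

All these events hold together with probability at least $c_1/2$. The weights of $D_2^{-1}$ do not increase with the eigenvalue, which leaves two cases.

- Every eigenvector above $-\sqrt d$ has weight at most $1/2$. Then $\mathcal M(D_2)\ge cd/(s^2+d)$.
- Every eigenvector below $-\sqrt d$ has weight above $1/2$. Then $\mathcal M(D_2)\ge c/T$.

In both cases $\mathcal M(D_2)\ge c\min\{1/T,d/s^2\}$. ∎
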